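# Counterfactual Identifiability from Short Records under Hidden Individual Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation in reinforcement learning (RL) relies on a theorem of Lu et al.: if the next state is strictly monotonic in the noise, the transition law determines the counterfactual outcome. In healthcare, each patient has a transition law of their own, and a finite record does not reveal it. We extend the theorem to this situation. States are continuous vectors, and an arbitrary hidden factor may affect the mechanism, the noise, the initial state and the treatments. Suppose that records have $T$ transitions and that individual transition densities differ by order $\Delta$. Under overlap and stability conditions, we show that the law of an $H$-step counterfactual trajectory is identified up to Wasserstein distance $\Theta(\Delta H/T)$, even conditionally on the patient's entire record. At $\Delta=0$ this is exact identification. If treatments also depend on a hidden memory that fades, and the evidence occupies at most half of the record, the sharp order is $\Delta\min\{1,H\log(e/\Delta)/T\}$. If the memory need not fade, it is $\Delta$.

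## 1 Introduction

RL in medicine must usually work from existing records, because trying out treatments is unsafe. Lu et al. [1] proposed enlarging such data with counterfactual transitions. Their Theorem 1 justifies this for the model $S_{t+1}=f(S_t,A_t,U_{t+1})$, where the noise is independent of $(S_t,A_t)$ and $f$ is strictly monotonic in it. The factual and counterfactual outcomes then have the same conditional quantile, so the transition law determines one from the other.

Concerning the mechanism, later work has extended this result to vector outcomes and to certain non-monotone maps [3–7]. In these results the noise is recoverable from the observed variables, and individuals share one structural equation.

Concerning heterogeneity, Lu et al. add an individual factor $\theta$ to $f$ and observe that their theorem applies with $\theta$ held fixed. This requires the individual's own transition law. What a large cohort reveals is the law of a finite record, averaged over $\theta$. Latent factors can be identified from this law under additional conditions, such as rank or completeness conditions [8–11]. We ask what is identified without them.

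Our answer uses three observations.

1. A continuous state is never visited twice. Nevertheless, signed combinations of record densities recover polynomial moments of the individual transition density, of degree proportional to $T$, with exponentially small error.
2. A random perturbation of the abducted noise of size $\Delta/N$ turns the counterfactual law into an expression of degree $O(NH)$.
3. Under memoryless treatment, the likelihood of a complete record can be reproduced almost exactly from shorter records. This leaves room for the moments in the first observation.

**Contributions:** 1) We extend the identifiability theorem of [1] to vector states, trajectories and an unrestricted hidden individual factor, with the error bound $O(\Delta H/T)$. 2) We prove a matching lower bound, so the dependence on $\Delta$, $H$ and $T$ is jointly optimal. 3) We find the sharp order for treatment policies with memory, where the observed process need not be Markov even for a single patient.

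## 2 Preliminaries

We first describe the model for one individual and recall how its counterfactuals are computed.

### 2.1 Structural Causal Models

The state space is $\mathcal S=[0,1]^d$, with the $\ell_1$ norm $|\cdot|$. The action space $\mathcal A$ is a compact metric space with a reference probability $\alpha$ of full support. It may be finite or continuous. An individual with factor $\theta$ follows

$$S_{t+1}=f(S_t,A_t,\theta,U_{t+1}).\tag{1}$$

Given $\theta$, the noise $U_{t+1}\in\mathbb R^d$ is independent of everything generated before it. Its law does not depend on $t$, but is unknown and may depend on $\theta$.

We assume that $f$ is *triangular monotonic*: its $i$-th component depends on the noise only through $u_1,\dots,u_i$ and is strictly increasing in $u_i$. For $d=1$ this is the condition of [1], after changing the sign of the noise if necessary.

Let $q_\theta(y\mid s,a)$ be the transition density, which will be continuous and positive. Let $F_{\theta,i}(y\mid s,a)$ be the conditional distribution function of coordinate $i$ at $y_i$, given the coordinates $y_{<i}$. The *rank map* $F_\theta=(F_{\theta,1},\dots,F_{\theta,d})$ is a homeomorphism of the cube [17]. Its inverse is denoted by $Q_\theta(\cdot\mid s,a)$.

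### 2.2 Counterfactual Reasoning

Write $E_m=(S_0,A_0,\dots,A_{m-1},S_m)$. A query consists of evidence $E_m=\mathbf e=(s_0,a_0,\dots,s_m)$, a time $\tau$ with $\tau+H\le m$, and alternative actions $a'_1,\dots,a'_H$. Following Pearl [16], the counterfactual trajectory reuses both $\theta$ and the noise:

$$Y_0=S_\tau,\qquad Y_t=f(Y_{t-1},a'_t,\theta,U_{\tau+t}),\quad t=1,\dots,H.$$

The quantile argument of [1, 2, 4], recalled in Appendix A.1, shows that this trajectory equals $y^\theta$, where $y^\theta_0=s_\tau$ and

$$u^\theta_t=F_\theta(s_{\tau+t}\mid s_{\tau+t-1},a_{\tau+t-1}),\qquad y^\theta_t=Q_\theta(u^\theta_t\mid y^\theta_{t-1},a'_t).\tag{2}$$

Since $\theta$ is hidden, the answer to the query is the *counterfactual law*. This is the law of $(y^\theta_1,\dots,y^\theta_H)$ under the posterior of $\theta$ given $\mathbf e$, computed by Bayes' formula. We compare counterfactual laws in the 1-Wasserstein distance $\mathsf W$ for the metric $H^{-1}\sum_{t=1}^H|y_t-\tilde y_t|$.

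## 3 Counterfactual RL with Hidden Individual Factors

### 3.1 Populations

A *population* draws $\theta$ from an arbitrary probability space. The initial state has density $\mu_\theta$. The decision maker has an unrecorded memory $Z_t$ in a compact metric space $\mathcal Z$, starting from a point $z_\theta$. At each step:

- $A_t$ is drawn with density $\pi_\theta(\cdot\mid S_t,Z_t)$ relative to $\alpha$;
- $Z_{t+1}$ is drawn from a weakly continuous kernel $R_\theta(\cdot\mid S_t,Z_t,A_t)$;
- $S_{t+1}$ is generated by (1).

All objects are jointly measurable. The policy is *memoryless* if $\mathcal Z$ is a single point. Even then it may depend on $\theta$, so treatments are confounded.

Fix $\kappa>1$, $L>1$ and $\Delta\in[0,1]$. We impose three conditions.

**(A1) Overlap.** For every $\theta$, the functions $\mu_\theta,\pi_\theta,q_\theta$ are continuous, with values in $[1/\kappa,\kappa]$.

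**(A2) Heterogeneity level.** For all $\theta,\theta'$, we have $\|q_\theta-q_{\theta'}\|_\infty\le\kappa\Delta$.

**(A3) Stability.** If $Q_\theta$ generates two $H$-step paths $y,\tilde y$ from the same initial state and actions, using ranks $u,\tilde u$, then $\sum_t|y_t-\tilde y_t|\le L\sum_t|u_t-\tilde u_t|$.

Condition (A2) is vacuous at $\Delta=1$, and it never restricts policies or initial laws. Condition (A3) is automatic, with $L=\kappa$, for the scalar one-step query $d=H=1$. It holds for every $H$, with $L=L_0/(1-\rho)$, if $Q_\theta$ is $L_0$-Lipschitz in the rank and $\rho$-Lipschitz in the state for some $\rho<1$.

### 3.2 Identifiability

The available information is the law of a record $E_T$. Define the *ambiguity* of a class of populations as the supremum of $\mathsf W$ between the counterfactual laws of two members having the same law of $E_T$. The supremum also runs over action spaces $(\mathcal A,\alpha)$ and over all queries with the given $m$ and $H$. Ambiguity zero means that counterfactuals are identifiable.

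**Theorem 1.** *Consider populations with memoryless policies satisfying (A1)–(A3). There are constants $c=c(\kappa,L)>0$ and $C=C(d,\kappa)$ such that, for all $1\le H\le m\le T$ and $\Delta\in[0,1]$,*

$$c\,\frac{\Delta H}{T}\;\le\;\text{ambiguity}\;\le\;CL\,\frac{\Delta H}{T}.$$

*The lower bound already holds for smooth mechanisms with $H+1$ actions assigned at random, independently of $\theta$.*

Thus any model in the class that reproduces the law of the records generates counterfactual trajectories whose law is within $CL\Delta H/T$ of the true one. The same bound applies to the expected average counterfactual reward, for any reward that is 1-Lipschitz in the state. The fitted model need not recover $\theta$, its dimension, or the noise law.

**Remark 1 (relation to the theorem of Lu et al.).** Taking $\Delta=0$ and $d=H=m=T=1$ gives their conclusion under (A1). Taking $\Delta=1$ and $T\to\infty$ gives exact identification under unrestricted heterogeneity. For $\Delta>0$, the lower bound shows that no finite record length gives exact identification throughout the class.

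**Remark 2 (pooling vs. individual estimation).** Estimating even one regular parameter from one patient's record incurs an error of order $T^{-1/2}$. Theorem 1 does not remove this uncertainty about the patient, which remains in the counterfactual law. It says that the cohort determines that law to order $1/T$. The bound holds for every evidence value, including complete records ($m=T$), and requires no common modulus of continuity in the action.

## 4 Treatment Policies with Memory

Physicians remember earlier visits, so memoryless treatment can be unrealistic. Let $P_\theta$ be the transition operator of $(S_t,Z_t)$, and write $\operatorname{osc}g=\max g-\min g$. We say that memory *fades in $\ell$ steps* if

$$\operatorname{osc}(P_\theta^\ell g)\le\tfrac12\operatorname{osc}g\quad\text{for all }\theta\text{ and all continuous }g.\tag{3}$$

Under (A1), this holds for some $\ell$ if treatments depend on a fixed window of past visits, or if the memory is erased with a fixed positive probability at each step.

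**Theorem 2.** *Consider populations satisfying (A1)–(A3), with $0<\Delta\le1$.*

*(a) If memory fades in $\ell$ steps and $1\le H\le m\le T/2$, then*

$$c\,\Delta\min\Big\{1,\frac{H\log(e/\Delta)}T\Big\}\;\le\;\text{ambiguity}\;\le\;CL\,\Delta\min\Big\{1,\frac{H\log(e/\Delta)}T\Big\}.$$

*(b) If memory is unrestricted and $1\le H\le m\le T$, then $c\Delta\le\text{ambiguity}\le CL\Delta$.*

*Here $c=c(\kappa,L)>0$, and $C$ depends only on $d$, $\kappa$ and, in (a), $\ell$.*

**Remark 3 (the logarithm).** A fading memory needs about $\log(e/\Delta)$ steps before its influence falls below the size of the individual differences. Part (a) shows that this delay is unavoidable. Part (b) shows that some restriction on memory is necessary for longer records to help uniformly.

**Remark 4 (scope).** These are identification results, as in [1]. They do not bound the number of patients needed. The lower bounds concern the worst case over action spaces: those in Theorems 1 and 2(a) use $H+1$ actions, and that in Theorem 2(b) uses a rarely chosen action.

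## 5 Related Work

The quantile argument of [1] has an econometric precedent in Matzkin [2]. Nasr-Esfahany et al. [3] treat bijective mechanisms, allowing confounding when instruments or backdoor variables are observed. Chen and Du [4] treat triangular monotonic models, Ribeiro et al. [5] optimal transport mechanisms, and Tan et al. [6] non-monotone triangular models. Braun et al. [7] describe the indeterminacy left by observed covariates. In (1) the exogenous input is the pair $(\theta,U_{t+1})$, which the outcome does not determine, so these results do not apply.

Sun et al. [8] give sufficient conditions for identifying latent individual factors in RL. Point identification of latent Markov models under rank or completeness conditions is studied in [9–11]. Browning and Carro [12] allow unrestricted heterogeneity in binary Markov chains. Chernozhukov et al. [13] study how identified sets for average and quantile effects shrink with the length of a panel.

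The closest precedent for our rate is Tian, Kong and Valiant [14], who use moments to recover a distribution of coin biases to Wasserstein accuracy $O(1/T)$ from $T$ tosses per coin. We borrow that principle. In our problem the required moments are not directly observed, the individual parameter is infinite-dimensional, sampling is confounded, and the target is conditional on the record itself.

Several other tools are classical. Lemma 1 is a form of Wiener's lemma. Lemma 3 is Jackson's kernel on the sphere (see [15]). Lemma 4 adapts the splitting idea of Doeblin and Nummelin [18]. Lemma 5 compares packing numbers with linear dimension, as in [19].

## 6 Conclusion

Monotonicity in the noise continues to support counterfactual reasoning when individual mechanisms are hidden and treatments are confounded. With memoryless treatment, the remaining ambiguity has exact order $\Delta H/T$. Fading memory costs a factor $\log(e/\Delta)$, and unrestricted memory can remove the benefit of longer records. Relaxing the density bounds and determining the necessary cohort size remain open.

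## A Proof of Theorem 1

Sections A.1–A.6 prove the upper bound for memoryless policies and for fading memory together. Memoryless policies satisfy (3) with $\ell=\lceil\kappa\rceil$, because their state transition densities are at least $1/\kappa$. In these sections, $c$ and $C$ denote positive constants depending only on $d,\kappa,\ell$.

Fix a query and two populations with the same law of $E_T$. Statements about all $\theta$ refer to the individuals of both populations. Record densities are continuous by dominated convergence, and their reference measure has full support. They therefore agree at every record of length at most $T$.

### A.1 Ranks

We first verify (2). Fix $s,a,\theta$ and put $Y=f(s,a,\theta,U)$. The vector $Y_{<i}$ is an injective Borel function of $U_{<i}$. Given $U_{<i}$, the coordinate $Y_i$ is strictly increasing in $U_i$. Hence $F_{\theta,i}(Y\mid s,a)$ is almost surely the conditional distribution function of $U_i$ given $U_{<i}$, evaluated at $U_i$. This does not depend on $(s,a)$. Given $\theta$, the noise at each step is independent of both the factual and the counterfactual inputs, so (2) follows.

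Let $\bar q(y\mid s,a)$ be the observed conditional density of $S_1$ given $S_0=s$ and $A_0=a$. It is common to both populations, and in each it is a weighted average of the $q_\theta(y\mid s,a)$. Thus $\bar q\in[1/\kappa,\kappa]$ and $|q_\theta-\bar q|\le\kappa\Delta$. If $\Delta=0$, all $q_\theta$ equal $\bar q$, and (2) gives exact identification. From now on, $\Delta>0$.

For a pair $(s,a)$ and a measure $\lambda$ on $\mathcal S$ of mass at most one, define

$$\xi(\theta)=\Delta^{-1}\int(q_\theta-\bar q)(y\mid s,a)\,\lambda(dy),\qquad|\xi|\le\kappa.\tag{4}$$

Each $F_{\theta,i}$ is a ratio of two integrals of $q_\theta$ against such measures. Its denominator $M_\theta\in[1/\kappa,\kappa]$ is the marginal density of $y_{<i}$. Writing $\bar F$ for the rank map of $\bar q$, we obtain

$$\frac{F_{\theta,i}-\bar F_i}{\Delta}=\frac{\xi_1-\bar F_i\,\xi_2}{M_\theta},\tag{5}$$

with $\xi_1,\xi_2$ of the form (4). In particular, $|F_{\theta,i}-\bar F_i|\le\delta:=2\kappa^2\Delta$.

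Let $\bar u_t$ be the factual ranks in (2), computed with $\bar F$. With $y_0=s_\tau$, put

$$\Omega=\{y\in\mathcal S^H:\ |\bar F_i(y_t\mid y_{t-1},a'_t)-\bar u_{t,i}|\le2\delta\ \text{ for all }t,i\}.$$

Every $y^\theta$ belongs to $\Omega$. Conversely, the $\theta$-ranks of any $y\in\Omega$ are within $4\delta$ of $u^\theta$ in each coordinate. By (A3),

$$\operatorname{diam}\Omega\le8dL\delta.\tag{6}$$

This bounds the ambiguity by $16d\kappa^2L\Delta$ without any assumption on memory.

### A.2 Word operators

For continuous $g$ on $\mathcal S\times\mathcal Z$, define

$$(B_{a,y}g)(s,z)=\pi_\theta(a\mid s,z)\,q_\theta(y\mid s,a)\int g(y,z')\,R_\theta(dz'\mid s,z,a).$$

Operators are families indexed by $\theta$. We write $\|\cdot\|$ for the supremum over $\theta$ of the operator norm induced by the uniform norm. The likelihood of the evidence is

$$p_\theta(\mathbf e)=\mu_\theta(s_0)(B_{\mathbf e}1)(s_0,z_\theta),\qquad B_{\mathbf e}=B_{a_0,s_1}\cdots B_{a_{m-1},s_m}.$$

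A *word operator of length at most $n$* is a finite sum of integrals of products $B_{b_1,y_1}\cdots B_{b_j,y_j}$, with $0\le j\le n$, against finite signed measures that do not depend on $\theta$. Lengths add under multiplication. For example, $P=\iint B_{a,y}\,\alpha(da)\,dy$ has length one.

Equality of the record densities implies that

$$\mathbb E\big[\mu_\theta(s_0)(V1)(s_0,z_\theta)\big]\ \text{ is the same in both populations}\tag{7}$$

for every word operator $V$ of length at most $T$, and for every norm limit of such operators.

By (3), $P^kg$ converges to a constant $\Pi g$, and

$$\|P^kg-\Pi g\|_\infty\le2^{-\lfloor k/\ell\rfloor}\operatorname{osc}g.\tag{8}$$

The operator $\Pi$ is positive, fixes constants, and satisfies $\Pi V\Pi=(\Pi V1)\Pi$ for every bounded $V$.

### A.3 Regular functions

Set $k_1=\ell$ for memoryless policies and $k_1=\ell\lceil\log_2(2/\Delta)\rceil$ for fading memory. Put $J=3k_1+3$. Let $\mathcal W_j$ be the norm closure of the word operators of length at most $jJ$. For $r>1$, define

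$$\|V\|_r=\inf\Big\{\sum_{j\ge0}r^j\|V_j\|:\ V=\sum_{j\ge0}V_j,\ V_j\in\mathcal W_j\Big\}.$$

This norm is submultiplicative, countably subadditive and nondecreasing in $r$. Truncating a decomposition gives

$$\operatorname{dist}(V,\mathcal W_n)\le r^{-n}\|V\|_r.\tag{9}$$

Conversely, if $\|V\|\le C$ and $\operatorname{dist}(V,\mathcal W_j)\le C2^{-j}$ for all $j\ge1$, telescoping the approximants bounds $\|V\|_{3/2}$ by a constant.

Call a collection of real functions $\varphi(\theta)$ *regular* if its members satisfy $\|\varphi\Pi\|_r\le C$, with $r>1$ and $C$ depending only on $d,\kappa,\ell$. The function $1$ is regular by (8). Since $(\varphi\Pi)(\psi\Pi)=\varphi\psi\Pi$, regularity is preserved by a bounded number of sums, products and multiplications by bounded constants.

**Lemma 1.** *If $\varphi$ is regular and $c\le\varphi\le C_0$, with $c,C_0>0$ depending only on $d,\kappa,\ell$, then $1/\varphi$ is regular.*

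*Proof.* Put $\psi=1-\varphi/C_0$ and $\vartheta=c/C_0$, so that $0\le\psi\le1-\vartheta$. Write $\psi\Pi=\sum_jV_j$ with $V_j\in\mathcal W_j$ and $\sum_jr^j\|V_j\|\le C$. The sum over $j\le n$ lies in $\mathcal W_n$ and has norm at most $1-\vartheta+Cr^{-n}$. For $1<r'\le\sqrt r$, it follows that

$$\|\psi\Pi\|_{r'}\le(r')^n(1-\vartheta+Cr^{-n})+Cr^{-n/2}.$$

Choose $n$ large and then $r'$ close to one, so that the right side is at most $1-\vartheta/2$. The identity $\varphi^{-1}\Pi=C_0^{-1}\big(\Pi+\sum_{j\ge1}(\psi\Pi)^j\big)$ finishes the proof. ∎

**Lemma 2.** *The functions $\xi$ in (4) are regular.*

*Proof.* Let $k=jk_1$ with $j\ge1$. We first find an operator $G$ such that $\|G\|\le C$, the product $P^kG$ is a word operator of length at most $k+1$, and

$$\|P^kG-\Pi G\|\le C\Delta2^{-j},\qquad\gamma:=\Pi G1\in[\kappa^{-2},\kappa^2].\tag{10}$$

For fading memory, take $G$ to be the identity. Then (8) bounds the norm in (10) by $2(\Delta/2)^j$.

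For memoryless policies, fix a state $o$ and put

$$(Gg)(s)=g(o)\,\omega_\theta(s),\qquad\omega_\theta(s)=\int\pi_\theta(b\mid s)\frac{q_\theta(o\mid s,b)}{\bar q(o\mid s,b)}\,\alpha(db).$$

Then

$$PG=\iiint\frac{B_{a,y}B_{b,o}}{\bar q(o\mid y,b)}\,\alpha(da)\,dy\,\alpha(db)$$

is a word operator of length two. Also $\omega_\theta\in[\kappa^{-2},\kappa^2]$ and $|\omega_\theta-1|\le\kappa^2\Delta$. Applying (8) to $\omega_\theta$ proves (10).

Now take $s,a,\lambda$ as in (4) and define

$$X_s=\int B_{b,s}\,\alpha(db),\qquad B_a=\int B_{a,y}\,dy,\qquad K=X_s\int\big(B_{a,y}-\bar q(y\mid s,a)B_a\big)\lambda(dy).$$

The operator $K$ has length two and norm at most $C$. Since $X_s$ evaluates its argument only at the state $s$, we have $K1=\Delta\xi\,X_sB_a1$. Consequently $\|K\Pi\|\le C\Delta$ and

$$\Pi K\Pi G\Pi=\Delta\,\xi D\gamma\,\Pi,\qquad D:=\Pi X_sB_a1\in[\kappa^{-2},\kappa^2].$$

The operator $P^kKP^kGP^k$ lies in $\mathcal W_j$. It differs from $\Pi K\Pi G\Pi$ by

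$$P^kK(P^kG-\Pi G)P^k+(P^k-\Pi)K\Pi GP^k+\Pi K\Pi G(P^k-\Pi).$$

Each term has norm at most $C\Delta2^{-j}$. Dividing by $\Delta$ shows that $\xi D\gamma$ is regular. The approximants $P^kX_sB_aP^k$ and $P^kGP^k$ show likewise that $D$ and $\gamma$ are regular. Apply Lemma 1 to $D\gamma$. ∎

By Lemma 2, all marginal densities of $q_\theta(\cdot\mid s,a)$, evaluated at fixed points, are regular. By Lemma 1 and (5), so are the conditional coordinate densities and the functions $(F_{\theta,i}-\bar F_i)/\Delta$.

### A.4 Smoothing the counterfactual

**Lemma 3.** *For each $N\ge1$ there is a polynomial $\Gamma_N(u,v)$, of degree at most $2N$ in each variable, with the following properties. For every $u\in[0,1]$, it is a probability density in $v\in[0,1]$, and*

$$\int_0^1|u-v|\,\Gamma_N(u,v)\,dv\le C/N.$$

*The absolute values of its coefficients sum to at most $C^N$.*

*Proof.* Define the polynomial $\Phi$, of degree $2N-2$, by

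$$\Phi(\cos t)=\Big(\frac{\sin(Nt/2)}{\sin(t/2)}\Big)^4.$$

It is at most $\min(N,\pi/t)^4$ for $0<t\le\pi$ and at least $(2N/\pi)^4$ for $0<t\le1/N$. Hence

$$\int_0^\pi\Phi(\cos t)\sin t\,dt\ge cN^2,\qquad\int_0^\pi t\,\Phi(\cos t)\sin t\,dt\le CN.$$

Take a point $x$ of height $2u-1$ on the unit sphere in $\mathbb R^3$. Draw $x'$ on the sphere with density proportional to $\Phi(x\cdot x')$, and write its height as $2v-1$. The expected angle between $x$ and $x'$ is at most $C/N$, and therefore so is $\mathbb E|u-v|$.

Under the uniform law on the sphere, height and longitude are independent and uniform. With $a=2u-1$ and $b=2v-1$, the density $\Gamma_N(u,v)$ of $v$ is thus a constant multiple of

$$\int_0^{2\pi}\Phi\big(ab+\sqrt{1-a^2}\sqrt{1-b^2}\cos\phi\big)\,d\phi.$$

Odd powers of $\cos\phi$ integrate to zero, so this is a polynomial of the stated degree.

Finally, $0\le\Gamma_N\le CN^2$ on the square. Its coefficients in the tensor basis of shifted Chebyshev polynomials are therefore at most $4CN^2$ in absolute value. The shifted Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $6^j$, which gives the last claim. ∎

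For each $\theta$ we now generate a random path in $\Omega$, one coordinate at a time. Fix the coordinates preceding $(t,i)$. Let $F$ and $\bar F$ be the conditional distribution functions of $y_{t,i}$ under $q_\theta$ and $\bar q$, respectively. Abbreviate $u=u^\theta_{t,i}$ and $\bar u=\bar u_{t,i}$. The interval

$$I=[y^-,y^+]=\{x\in[0,1]:|\bar F(x)-\bar u|\le2\delta\}$$

does not depend on $\theta$. Conditional densities lie in $[\kappa^{-2},\kappa^2]$, so $c\Delta\le|I|\le C\Delta$.

We also have $F(y^-)\le u\le F(y^+)$. Indeed, either $y^-=0$, or $F(y^-)\le\bar F(y^-)+\delta=\bar u-\delta\le u$. The other endpoint is symmetric. Define

$$b=\frac{F(y^+)-F(y^-)}\Delta,\qquad\hat u=\frac{u-F(y^-)}{\Delta b},\qquad v(x)=\frac{F(x)-F(y^-)}{\Delta b}\quad(x\in I).$$

Then $c\le b\le C$ and $\hat u,v(x)\in[0,1]$. Each numerator, divided by $\Delta$, is a bounded constant plus a difference of two functions of the form (5). Hence $b$, $1/b$, $\hat u$ and $v(x)$ are regular.

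Draw $y_{t,i}\in I$ with density

$$\Delta^{-1}b^{-1}F'(x)\,\Gamma_N(\hat u,v(x)).\tag{11}$$

Then $v(y_{t,i})$ has density $\Gamma_N(\hat u,\cdot)$, so $\mathbb E|F(y_{t,i})-u|\le C\Delta/N$. By (A3),

$$\mathbb E\Big[H^{-1}\sum_t|y_t-y^\theta_t|\Big]\le CL\Delta/N.\tag{12}$$

Let $\Psi_y(\theta)$ be the density of the whole path at $y\in\Omega$. It is a product of $dH$ factors (11). Only a bounded number of nested reciprocals have been taken, so one $r>1$ works for all the regular functions involved. By Lemma 3 and submultiplicativity, $\|\Psi_y\Pi\|_r\le\Delta^{-dH}e^{CNH}$. Since $\operatorname{vol}\Omega\le(C\Delta)^{dH}$, there is a constant $C_1$ with

$$\operatorname{vol}(\Omega)\,\sup_{y\in\Omega}\|\Psi_y\Pi\|_r\le e^{C_1NH}.\tag{13}$$

### A.5 Shortening the evidence

**Lemma 4.** *Let $\eta=\kappa^{-12}/64$ and $T\ge4$. Suppose that $m\le T/2$, or that policies are memoryless and $m\le T$. There are a word operator $\Lambda$ of length at most $(1-\eta)T$ and numbers $\chi_\theta\in[1-e^{-\eta T},1]$ such that*

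$$(\Lambda g)(s_0,z_\theta)=\chi_\theta\,(B_{\mathbf e}g)(s_0,z_\theta)\quad\text{for all }g.$$

*Proof.* If $m\le T/2$, take $\Lambda=B_{\mathbf e}$. Otherwise, divide the evidence into $n=\lfloor m/2\rfloor\ge T/8$ two-step segments and possibly one final step.

Suppose segment $i$ is $(x,a,y,b,x')$. Its conditional density $w_i$ lies in $[\kappa^{-4},\kappa^4]$. The one-step shortcut $(x,a,x')$ has conditional density $w'_i\in[\kappa^{-2},\kappa^2]$. Therefore

$$\beta_i:=\kappa^{-6}w'_i/w_i\in[\kappa^{-12},1].$$

In every segment, split the operator as

$$B_{a,y}B_{b,x'}=\kappa^{-6}B_{a,x'}+\big(B_{a,y}B_{b,x'}-\kappa^{-6}B_{a,x'}\big).$$

Expand $B_{\mathbf e}$, and let $\Lambda$ be the sum of the terms that choose the first summand at least $n\kappa^{-12}/2$ times. This is a word operator of length at most $(1-\eta)T$.

There is no memory, and both summands have the same endpoints, so the segment weights multiply. The asserted identity therefore holds with $\chi_\theta=\Pr(\sum_i\mathsf B_i\ge n\kappa^{-12}/2)$, where the $\mathsf B_i$ are independent Bernoulli variables with means $\beta_i$. Chernoff's inequality gives $1-\chi_\theta\le e^{-n\kappa^{-12}/8}\le e^{-\eta T}$. ∎

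### A.6 The upper bound

Put

$$n=\lfloor\eta T/J\rfloor,\qquad N=\Big\lfloor\frac{n\log r}{2C_1H}\Big\rfloor.$$

If $N=0$, then $HJ/T\ge c$, and (6) bounds the ambiguity by $CL\Delta HJ/T$. Suppose that $N\ge1$. Then $n\ge1$, $T\ge4$ and $N\ge cT/(HJ)$.

For each $y\in\Omega$, use (9) to choose $V_y\in\mathcal W_n$ with

$$\|\Psi_y\Pi-V_y\|\le\epsilon:=2r^{-n}\sup_{y'\in\Omega}\|\Psi_{y'}\Pi\|_r.$$

Since $B_{\mathbf e}$ is positive, Lemma 4 gives

$$\big|\mu_\theta(s_0)(\Lambda V_y1)(s_0,z_\theta)-\chi_\theta\,p_\theta(\mathbf e)\Psi_y(\theta)\big|\le\epsilon\,p_\theta(\mathbf e).$$

Property (7) applies to $\Lambda V_y$, because $(1-\eta)T+nJ\le T$. The evidence density $\mathbb E\,p_\theta(\mathbf e)$ is also common to both populations. Dividing by it shows that the two posterior means of $\chi_\theta\Psi_y$ differ by at most $2\epsilon$.

Integrate this bound over $\Omega$ and use (13). Since $\int\Psi_y\,dy=1$, removing $\chi_\theta$ costs at most $e^{-\eta T}$ in each population. The two posterior densities of the smoothed path therefore have $L^1$ distance at most

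$$4r^{-n}e^{C_1NH}+2e^{-\eta T}\le4r^{-n/2}+2e^{-\eta T}\le CJ/T.$$

Both are supported in $\Omega$, so by (6) their Wasserstein distance is at most $CL\Delta J/T$. By (12), each is within $CL\Delta/N$ of the corresponding counterfactual law. In all cases, then,

$$\text{ambiguity}\le CL\,\Delta\min\{1,HJ/T\}.\tag{14}$$

For memoryless policies $J=3\lceil\kappa\rceil+3$, which proves the upper bound of Theorem 1.

### A.7 The lower bound

**Lemma 5.** *For $n,H\ge1$ there are finitely supported probabilities $\nu_+,\nu_-$ on $[-1,1]^H$ that have equal moments of total degree at most $n$, and whose supports are at distance at least $\varrho=H/(e^2(n+H))$ in the metric $|\cdot|/H$.*

*Proof.* Take a maximal $\varrho$-separated subset of the cube. The balls of radius $\varrho$ about its points cover the cube, and each has volume $(2\varrho H)^H/H!$. The set therefore has at least

$$\frac{H!}{(\varrho H)^H}>(e\varrho)^{-H}=\Big(\frac{e(n+H)}H\Big)^H\ge\binom{n+H}H$$

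points. This exceeds the dimension of the space of polynomials of degree at most $n$, so some nonzero signed measure on the set annihilates that space. Its positive and negative parts have equal mass and disjoint supports. Normalize them. ∎

Put $c_0=\min\{1/4,\,1-1/\kappa,\,1-1/L\}$ and $\varepsilon=c_0\Delta$. Take actions $0,\dots,H$, with $\alpha(0)=1/2$ and $\alpha(a)=1/(2H)$ for $a\ne0$. For $\theta\in[-1,1]^H$, with the convention $\theta_0=0$, set $\mu_\theta=\pi_\theta=1$ and

$$q_\theta(y\mid s,a)=1+\varepsilon\theta_a\psi(a,y),\qquad\psi(a,y)=\mathbf 1_{a\ne0}\,(2y_1-1).\tag{15}$$

Here $y_1$ is the first coordinate of $y$. Let $f=Q_\theta$, with uniform noise. This mechanism is smooth and satisfies (A1)–(A3), since $Q_\theta$ ignores the state and is $(1-\varepsilon)^{-1}$-Lipschitz in the rank.

Consider evidence in which every action is $0$ and every state is the center of the cube. Its likelihood is $1$, so the posterior equals the prior. Take $a'_t=t$. The first coordinate of $y^\theta_t$ is the solution $x$ of

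$$x-\varepsilon\theta_t\,x(1-x)=\tfrac12.$$

It satisfies $|x-1/2|\le1/16$, and therefore

$$\frac{dx}{d\theta_t}=\frac{\varepsilon x(1-x)}{1+\varepsilon\theta_t(2x-1)}\ge\frac\varepsilon6.$$

The counterfactual laws $\mathcal C_\pm$ under the priors $\nu_\pm$ thus satisfy

$$\mathsf W(\mathcal C_+,\mathcal C_-)\ge\frac{\varepsilon H}{6e^2(n+H)}.\tag{16}$$

The density of $E_T$ is a polynomial in $\theta$ of total degree at most $T$. For $n=T$, the two populations therefore have the same record law. Since $H\le T$, (16) is at least $c\Delta H/T$. ∎

## B Proof of Theorem 2

The upper bound in (a) is (14), with $J\le C\log(e/\Delta)$. The upper bound in (b) is (6). It remains to prove the lower bounds. Constants may now depend on $\kappa$ and $L$.

### B.1 Fading memory

We use (15) and the query of Section A.7, but match fewer moments. The resulting discrepancy between the record laws will be cancelled exactly by the policy of an additional subpopulation.

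Let $n$ be the least positive integer such that

$$2^{7T+4}\varepsilon^n\le c_0.\tag{17}$$

Since $\varepsilon\le\Delta/4$, we have $n\le1+CT/\log(e/\Delta)$. Take $\nu_\pm$ from Lemma 5 and put $\nu=\nu_+-\nu_-$.

**The discrepancy.** For a history $h=(s_0,a_0,\dots,s_t)$ with $t\le T$, the likelihood under (15) is $p_\theta(h)=\prod_{j<t}\big(1+\varepsilon\theta_{a_j}\psi(a_j,s_{j+1})\big)$. Define

$$x(h)=\int p_\theta(h)\,d\nu,\qquad b(h,a)=\int\theta_a\,p_\theta(h)\,d\nu.$$

On expanding the product, only terms of degree greater than $n$ in $\theta$ survive integration. Hence $|x|,|b|\le\zeta:=2^{T+1}\varepsilon^n$. Moreover,

$$x(s_0)=0,\qquad x(h,a,y)=x(h)+\varepsilon\psi(a,y)\,b(h,a).$$

**A policy that cancels it.** Starting from $v(s_0)=0$, define for histories with $t<T$

$$v(h,a)=b(h,a)\quad(a\ne0),\qquad v(h,0)=2v(h)-\frac1H\sum_{a\ne0}b(h,a),$$

$$v(h,a,y)=v(h,a)+\varepsilon\psi(a,y)\,x(h).$$

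Then $\sum_a\alpha(a)v(h,a)=v(h)$. In one step the maximum of $|v|$ at most doubles and then increases by $2\zeta$, so $|v|\le2^{T+1}\zeta$ throughout.

For $\sigma=\pm1$, write $q_\sigma,p_\sigma$ for the densities at $\theta=(\sigma,\dots,\sigma)$. Put

$$W_\sigma(h)=p_\sigma(h)+x(h)+\sigma v(h),\qquad W_\sigma(h,a)=p_\sigma(h)+x(h)+\sigma v(h,a).$$

Using $\sigma^2=1$ and $\psi(0,y)=0$, the recursions give

$$W_\sigma(s_0)=1,\qquad\sum_a\alpha(a)W_\sigma(h,a)=W_\sigma(h),\qquad W_\sigma(h,a,y)=W_\sigma(h,a)\big(1+\varepsilon\sigma\psi(a,y)\big).$$

Since $p_\sigma\ge2^{-T}$, condition (17) implies $W_\sigma\ge2^{-T-1}$. Thus $\pi_\sigma(a\mid h)=W_\sigma(h,a)/W_\sigma(h)$ is a policy. Together with $q_\sigma$ it produces the record density $W_\sigma$, and

$$|\pi_\sigma-1|\le2^{3T+4}\varepsilon^n.$$

**Implementation with fading memory.** The memory is initially active and stores the history. After each action it moves to an absorbing state $\dagger$ with probability $3/4$, and it does so with certainty on reaching time $T$. In state $\dagger$ the policy density is $1$. While the memory is active, use

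$$\pi'_\sigma(a\mid h)=1+\frac{\pi_\sigma(a\mid h)-1}{\rho_\sigma(h)},$$

where

$$\rho_\sigma(s_0)=1,\qquad\rho_\sigma(h,a,y)=\frac{\rho_\sigma(h)\,\pi'_\sigma(a\mid h)}{4\,\pi_\sigma(a\mid h)}.$$

By induction, $\rho_\sigma(h)\ge16^{-t}$ and $|\pi'_\sigma-1|\le c_0$. Indeed, the first bound implies the second by (17). Both policies then lie in $[1/2,2]$, which gives the first bound at the next step.

By Bayes' formula, $\rho_\sigma(h)$ is the probability that the memory is active given $\sigma$ and $h$. The action density given $\sigma$ and $h$ is therefore $\rho_\sigma\pi'_\sigma+1-\rho_\sigma=\pi_\sigma$.

The memory space is a finite union of compact spaces, all the functions above are continuous, and (A1) holds. From every $(s,z)$, the law of the next pair dominates $\frac34(1-\varepsilon)>\frac12$ times $\mathrm{Unif}(\mathcal S)\otimes\delta_\dagger$. Hence (3) holds for every $\ell\ge1$.

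**The two populations.** In the first, half of the individuals have $\theta\sim\nu_+$ and half have a uniform sign $\sigma$. All use policy density $1$. In the second, half have $\theta\sim\nu_-$ and policy density $1$, while half have a uniform sign $\sigma$ and the policy just constructed.

The average of $W_\sigma-p_\sigma$ over $\sigma$ is $x$, so the two record laws are equal. On histories containing only action $0$, we have $x=b=v=0$, because $n\ge1$. Our evidence therefore leaves both priors unchanged. The counterfactual laws are $\frac12\mathcal C_\pm+\frac12\mathcal C_0$, for a common law $\mathcal C_0$. By Kantorovich–Rubinstein duality and (16), their distance is

$$\tfrac12\mathsf W(\mathcal C_+,\mathcal C_-)\ge\frac{\varepsilon H}{12e^2(n+H)}\ge c\,\Delta\min\Big\{1,\frac{H\log(e/\Delta)}T\Big\}.$$

### B.2 Unrestricted memory

Take two actions, with $\alpha(1)=\beta$, and two types $\sigma=\pm1$, with $\mu_\sigma=1$ and $q_\sigma=1+\varepsilon\sigma\psi$. Put $\eta_0=(1-1/\kappa)/2$. The two populations have type probabilities $w_\pm(\sigma)=(1\pm\eta_0\sigma)/2$.

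In population $\pm$, let $\beta_\sigma=\beta/(2w_\pm(\sigma))$. At a time $t<T$, if action $1$ has not yet been used, choose it with probability $\beta_\sigma/(1-t\beta_\sigma)$. After its first use, and from time $T$ onward, use policy density $1$. A finite memory implements this rule. As $\beta\to0$, the policy densities tend to $1$ or to $1/(1\pm\eta_0\sigma)$. These limits lie strictly between $1/\kappa$ and $\kappa$, so (A1) holds for small $\beta$.

For each $t<T$ and each $\sigma$, the probability of having type $\sigma$ and first using action $1$ at time $t$ is $w_\pm(\sigma)\beta_\sigma=\beta/2$ in both populations. Before that time the states are uniform, and afterwards the two populations have the same dynamics given $\sigma$. Records that never use action $1$ have probability $1-T\beta$ and uniform states. Thus the record laws agree.

Given evidence with $m$ actions equal to $0$, the posterior probability of $\sigma$ is

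$$\frac{w_\pm(\sigma)-m\beta/2}{1-m\beta}.$$

This differs between the populations by at least $\eta_0$. Take all evidence states at the center of the cube and all counterfactual actions equal to $1$. By the derivative bound in Section A.7, the counterfactual paths of the two types are at distance at least $\varepsilon/3$. The ambiguity is therefore at least $\eta_0\varepsilon/3=c\Delta$. ∎
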